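# A Sharp Smoothness Threshold for Pairwise Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which distributions can be generated by placing one hidden confounder on each edge of a skeleton, as Causal Generative Neural Networks (CGNNs) do. Such distributions satisfy the marginal independences of the skeleton. We show that for weakly dependent variables, the converse holds above a critical order of smoothness and fails below it. The critical order is explicit for every skeleton, as a sum of distances to a median node. It is 0 for a clique, 1/2 for a path on four variables, and 40.5 for a path on twenty. It is unchanged when confounders act on whole cliques, and it gives the radius of the model on finite alphabets up to logarithmic factors. Applied to an augmented graph, the same formula covers every CGNN architecture.

## 1 Introduction

A dependence between observed variables may come from direct causation or from hidden common causes. Generative approaches to causal discovery compare these explanations by fitting them to the data. Their conclusions therefore depend on how much hidden causes can explain alone.

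CGNNs [Goudet et al., 2017] model confounding with one scalar uniform noise per edge of a known skeleton. For the unconfounded model, Goudet et al. state a representation result with continuous mechanisms (their Proposition 1). They give no counterpart for the confounded model. *When is a density with the right independences generated by confounders on the edges?*

Strong dependences need not be: three copies of one random bit cannot come from pairwise confounders [Steudel and Ay, 2015; Fritz, 2012]. Positive results mostly concern finite alphabets. There, hidden variables can be taken finite [Rosset et al., 2018], and the inflation hierarchy eventually refutes any incompatible distribution [Navascués and Wolfe, 2020]. The closest work is that of Evans [2018], who proves that the hidden-variable model has the same dimension as the model defined by its equality constraints. That theorem does not measure the size of the model, and does not apply to continuous variables [Evans, 2023]. Growth with the alphabet size has been studied in Bell scenarios, which have a single hidden source [Ambainis et al., 2012; Palazuelos and Vidick, 2016]. We know of no sharp rates for general networks of independent sources.

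This paper answers the question for weak dependences, on every skeleton $\mathcal S$. For a connected set of nodes $A$, let $\mathrm{dist}_A$ be the distance in the induced subgraph $\mathcal S[A]$, and define

$$
\tau(A)=\min_{r\in A}\sum_{v\in A\setminus\{r\}}\big(\mathrm{dist}_A(r,v)-1\big),\qquad s^*(\mathcal S)=\frac12\max_{A\text{ connected}}\tau(A). \tag{1}
$$

We call $s^*$ the **critical smoothness**. Among densities satisfying the independences of $\mathcal S$, the following holds.

- If $s>s^*$, every density close enough to uniform in the Hölder norm $C^s$ is generated exactly by edge confounders, with continuous mechanisms (Proposition 5).
- If $s<s^*$, some densities arbitrarily close to uniform in $C^s$ cannot even be approximated, and confounders on whole cliques do not help (Proposition 8).
- On an alphabet of $N$ values, the largest relative deviation from uniform that is always representable is $N^{-s^*}$, up to powers of $\log N$ (Propositions 5 and 7).

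After defining the models (Section 2), we construct the representations (Section 3), prove their optimality (Section 4), and draw the consequences for CGNNs (Section 5).

## 2 The language of confounding: sources on a skeleton

### 2.1 Three models

Let $V=\{1,\dots,d\}$. Given a Directed Acyclic Graph (DAG) $\mathcal G$ and an undirected graph $\mathcal S$ on $V$, a confounded functional causal model reads

$$
X_v\leftarrow f_v\big(X_{\mathrm{Pa}(v;\mathcal G)},\,(E_{vw})_{w\in \mathrm{Ne}(v;\mathcal S)},\,E_v\big), \tag{2}
$$

where the noises $E_v$ and $E_{vw}=E_{wv}$ are independent and uniform on $[0,1]$. A CGNN is such a model whose mechanisms $f_v$ are one-hidden-layer ReLU networks. Until Section 5, $\mathcal G$ has no edges. We compare three sets of distributions:

- $\mathcal M(\mathcal S)$ contains those generated by (2) with measurable mechanisms.
- $\mathcal M^+(\mathcal S)$ is defined likewise, with one independent uniform source for each nonempty clique of $\mathcal S$, read by all nodes of the clique.
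- $\mathcal I(\mathcal S)$ contains those under which $X_B$ and $X_{B'}$ are independent whenever $B,B'$ are disjoint and joined by no edge. This is the bidirected graph model [Drton and Richardson, 2008].

Clearly $\mathcal M\subseteq\mathcal M^+\subseteq\mathcal I$. With measurable mechanisms, uniform sources can be freely split or merged.

### 2.2 Notations and cumulants

The state space $\mathcal X$ is $[0,1]$ or a finite set such as $[N]=\{1,\dots,N\}$. Densities and $L^1,L^2$ norms refer to the uniform probability $\mu$ on $\mathcal X$, so the uniform density is $1$. For $s>0$ and $\ell=\lceil s\rceil-1$, the $C^s$ norm controls the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. Constants $c,C>0$ depend only on the graphs and on $s$.

For a function $g$ on $\mathcal X^A$, let $g^\circ=\prod_{v\in A}\big(\mathrm{Id}-\int d\mu(x_v)\big)g$. We call $g$ *centered* if $g=g^\circ$, that is, if it has mean zero in each variable.

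**Proposition 1. Expanding in cumulants.** *Every bounded density $p\in\mathcal I(\mathcal S)$ can be written*

$$
p=\sum_{\pi}\prod_{A\in\pi}\kappa_A(x_A), \tag{3}
$$

*where $\pi$ ranges over all families, possibly empty, of disjoint nonempty connected sets, and each $\kappa_A$ is centered. If $\|p-1\|\le1$ in the sup norm or in $C^s$, then $\|\kappa_A\|\le C\|p-1\|$ in the same norm.*

*Proof.* Let $p_B$ be the marginal density of $X_B$ and $g_B=(p_B)^\circ$, so that $p=\sum_{B\subseteq V}g_B$ and $g_\emptyset=1$. Define $\kappa_B$ recursively for nonempty $B$ by $g_B=\sum\prod_{A\in\pi}\kappa_A$, the sum running over the partitions $\pi$ of $B$. Centering and the norm bound follow by induction, as both norms are submultiplicative up to a constant.

It remains to show by induction that $\kappa_B=0$ for disconnected $B$. Split $B$ into nonempty sets $B_1,B_2$ joined by no edge. Independence gives $g_B=g_{B_1}g_{B_2}$. A partition other than $\{B\}$ contributes only if its blocks are connected, hence only if it refines $\{B_1,B_2\}$. These contributions already sum to $g_{B_1}g_{B_2}$. ∎

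## 3 Representing weak dependences

We generate each cumulant with its own sources, and superpose the results.

### 3.1 Superposing relays

A *relay* on a connected set $A$ consists of a spanning tree of $\mathcal S[A]$, independent sources $\Lambda_e$ on its edges, each uniform on a finite set, and bounded functions $h_v(x,\Lambda)$ for $v\in A$. Each $h_v$ depends only on $x\in\mathcal X$ and on the sources incident to $v$. We require

$$
h_v\ge-1,\qquad \int h_v\,d\mu=0,\qquad \mathbb E\prod_{v\in B}h_v(x_v,\Lambda)=0\ \text{ for }\emptyset\ne B\subsetneq A. \tag{4}
$$

A function $g$ on $\mathcal X^A$ has *cost* $\gamma$ if $g=\gamma\,\mathbb E\prod_{v\in A}h_v$ for some relay. It then has any larger cost too.

**Proposition 2. From relays to mechanisms.** *Let $p$ be as in Proposition 1. Consider countably many functions $g_i$, of cost $\gamma_i$ on sets $A_i$, such that $\kappa_A=\sum_{i:A_i=A}g_i$ in $L^1$ for every connected $A$. If $\sum_i\gamma_i^{1/|A_i|}\le1/4$, then $p\in\mathcal M(\mathcal S)$. For $\mathcal X=[0,1]$, the mechanisms can be taken continuous.*

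*Proof.* The Hilbert curve $(\varphi_1,\varphi_2):[0,1]\to[0,1]^2$ is continuous and measure preserving. Hence the variables $\omega_{i,e}=\varphi_1\circ\varphi_2^{\circ(i-1)}(E_e)$, $i\ge1$, are independent, uniform, and continuous in the edge noises $E_e$.

If the source of relay $i$ on edge $e$ has $K_{i,e}$ values, realize it as $\lfloor K_{i,e}\omega_{i,e}\rfloor$. Set

$$
\tilde h_{i,v}=h_{i,v}\prod_{e\ni v}|\sin(\pi K_{i,e}\omega_{i,e})|,
$$

with the product over the tree edges at $v$. The sines vanish where the sources jump, so $\tilde h_{i,v}$ is a continuous map from the edge noises to $L^1(\mu)$. Its norm is at most $2$ by (4). The absolute sines are independent of the finite sources. Thus (4) still holds, and the expected product over $A_i$ is multiplied by $2^{1-|A_i|}$.

Let $\eta_i=(2^{|A_i|-1}\gamma_i)^{1/|A_i|}$, so that $\sum_i\eta_i\le1/2$. The series

$$
\rho_v=1+\sum_{i:\,v\in A_i}\eta_i\tilde h_{i,v}
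$$

converges in $L^1(\mu)$, uniformly in the noises, to a probability density bounded below by $1/2$. Draw $X_v$ from $\rho_v$ by applying its quantile function to $E_v$. For $\mathcal X=[0,1]$, the distribution function of $\rho_v$ is jointly continuous and has slope at least $1/2$. This mechanism is therefore continuous.

The density of $X$ is $\mathbb E\prod_v\rho_v(x_v)$. Keep finitely many relays and expand the product, each node selecting either the term $1$ or a relay. The expectation factorizes over relays. By (4), a selected relay $i$ contributes zero unless all nodes of $A_i$ select it, in which case it contributes $g_i$. We obtain the sum of $\prod g_i$ over all families of relays on disjoint sets. Passing to the limit in $L^1$ gives (3). ∎

### 3.2 Relaying along a tree

Letting sources carry response functions is classical [Evans, 2018]. Here the response functions are nested affine hashes [Carter and Wegman, 1979]. Each node hashes the sources below it, and the root correlates its output with all the others.

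**Proposition 3. Cost over a prime field.** *Let $q$ be prime and $A$ connected. Every centered $g$ on $\mathbb F_q^A$ with $\|g\|_\infty\le1$ has cost $Cq^{\tau(A)/2}(\log q)^{d/2}$.*

*Proof.* Let $a=|A|$. Root a shortest-path spanning tree of $\mathcal S[A]$ at a node $r$ attaining the minimum in (1). For $v\ne r$, let $a_v$ be the size of the subtree rooted at $v$. A node $w$ lies in $\mathrm{dist}_A(r,w)$ of these subtrees, so

$$
\sum_{v\ne r}(a_v-1)=\tau(A). \tag{5}
$$

The edge from $v$ to its parent carries $\Lambda_v=(\alpha_v,\beta_v)$, uniform on $\mathbb F_q^{a_v-1}\times\mathbb F_q$. The sources $\Lambda_w$ of the children $w$ of $v$ concatenate to a vector $U_v\in\mathbb F_q^{a_v-1}$. For a fixed map $t_v:\mathbb F_q^{a_v-1}\to\mathbb F_q$ chosen below, set

$$
H_v(u)=\langle\alpha_v,u\rangle+\beta_v+t_v(u),\qquad h_v(x)=q\,\mathbf 1\{x=H_v(U_v)\}-1 .
$$

As $u$ varies, the variables $H_v(u)$ are uniform and pairwise independent.

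List the non-root nodes as $v_1,\dots,v_{a-1}$, children before parents. Start from $F_0=g(x_A)$. For $v=v_j$, the function $F_{j-1}$ has $U_v$ and $x_v$ among its arguments. Replace them by $\Lambda_v$, leaving the other arguments untouched:

$$
F_j(\Lambda_v)=\sum_{u\in\mathbb F_q^{a_v-1}}F_{j-1}\big(u,H_v(u)\big). \tag{6}
$$

Each $F_j$ has $a$ arguments in $\mathbb F_q$, and has mean zero in every remaining $x_w$. The last one depends only on $x_r$ and on the sources incident to $r$. Averaging over $\Lambda_v$ alone gives

$$
\mathbb E_{\Lambda_v}h_v=0,\qquad \mathbb E_{\Lambda_v}F_j=0,\qquad \mathbb E_{\Lambda_v}\big[F_j\,h_v(x_v)\big]=F_{j-1}(U_v,x_v). \tag{7}
$$

For the third identity, the terms $u\ne U_v$ of (6) vanish by pairwise independence, and the term $u=U_v$ gives the right-hand side.

We choose the maps $t_v$ in the same order. If the values of $t_v$ are drawn independently and uniformly, then each of the $q^a$ values of $F_j$ is a sum of $q^{a_v-1}$ independent mean-zero terms bounded by $\|F_{j-1}\|_\infty$. By Hoeffding's inequality and a union bound, some $t_v$ gives

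$$
\|F_j\|_\infty\le\sqrt{2q^{a_v-1}\log(4q^a)}\;\|F_{j-1}\|_\infty .
$$

By (5), $\|F_{a-1}\|_\infty\le\gamma:=Cq^{\tau(A)/2}(\log q)^{d/2}$. Set $h_r=F_{a-1}/\gamma$.

The source $\Lambda_{v_j}$ does not occur in $h_{v_1},\dots,h_{v_{j-1}}$. Averaging successively over $\Lambda_{v_{a-1}},\dots,\Lambda_{v_1}$ with (7) thus gives $\gamma\,\mathbb E\prod_{v\in A}h_v=g$.

Finally let $\emptyset\ne B\subsetneq A$. If $r\in B$, the same averaging gives zero at the first node outside $B$, by the second identity of (7). If $r\notin B$, take $v\in B$ of minimal depth. Among the factors indexed by $B$, only $h_v$ involves $\Lambda_v$, and the first identity applies. This proves (4). ∎

**Proposition 4. Changing the state space.** *Let $\psi_1,\dots,\psi_M$ be functions on $\mathcal X$ with $\sum_i|\psi_i|\le L$ and $\|\psi_i\|_1\le L/M$. Let $A$ be connected and*

$$
g(x)=\sum_{i\in[M]^A}\xi(i)\prod_{v\in A}\psi_{i_v}(x_v),\qquad |\xi|\le1 .
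$$

*Then $g^\circ$ has cost $CL^{|A|}M^{\tau(A)/2}(\log 2M)^{d/2}$.*

*Proof.* Choose a prime $q\in[2M,4M]$. Label $2M$ elements of $\mathbb F_q$ by the pairs $(i,\pm)$, and call the others spare. With $\psi_i^\pm$ the positive and negative parts of $\psi_i$, define the probability densities

$$
w_{(i,\pm)}=1+\tfrac ML(\psi_i^\pm)^\circ,\qquad w_y=1\ \text{ for spare }y .
$$

Their average is at most $1+M/q\le3/2$. The operator $Wh=\frac2{3q}\sum_yh(y)\,w_y$, applied at every node, therefore turns a relay over $\mathbb F_q$ into a relay over $\mathcal X$.

Let $G(y)=\xi(i)\prod_v\sigma_v$ if $y_v=(i_v,\sigma_v)$ for all $v$, and $G(y)=0$ otherwise. Then $G$ is centered, $|G|\le1$, and

$$
W^{\otimes A}G=\Big(\frac{2M}{3qL}\Big)^{|A|}g^\circ .
$$

Applying Proposition 3 to $G$ gives the claim. ∎

### 3.3 Summing over scales

**Proposition 5. Representing densities with edge confounders.** *Let $p\in\mathcal I(\mathcal S)$ and $s^*=s^*(\mathcal S)$. Then $p\in\mathcal M(\mathcal S)$ in each of the following cases:*

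*i) $\mathcal X=[0,1]$, $s>s^*$ and $\|p-1\|_{C^s}\le c$; the mechanisms can then be taken continuous;*

*ii) $\mathcal X=[N]$, $N\ge2$, and $\|p-1\|_\infty\le cN^{-s^*}(\log N)^{-d/2}$;*

*iii) $s^*=0$ and $\|p-1\|_\infty\le c$, for either state space.*

*Proof.* i) Let $\delta=\|p-1\|_{C^s}$ and fix a connected $A$. On each dyadic cube of side $2^{-j}$, let $P_j$ be the Taylor polynomial of $\kappa_A$ of degree $\ell$ at the lower corner, and let $P_{-1}=0$. By Proposition 1, $\|\kappa_A-P_j\|_\infty\le C\delta2^{-js}$. As $\kappa_A$ is centered,

$$
\kappa_A=\sum_{j\ge0}(P_j-P_{j-1})^\circ
$$

with uniform convergence.

Consider the functions $(2^jx-k)^m$ restricted to the $k$-th dyadic interval, for $0\le k<2^j$ and $0\le m\le\ell$. They satisfy the assumptions of Proposition 4 with $M=(\ell+1)2^j$ and $L=\ell+1$. By equivalence of norms on polynomials of degree at most $\ell$, the difference $P_j-P_{j-1}$ is a combination of their tensor products with coefficients bounded by $C\delta2^{-js}$. The $j$-th term thus has cost

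$$
\gamma_{A,j}=C\delta\,2^{-j(s-s^*)}(1+j)^{d/2}.
$$

The sum of all $\gamma_{A,j}^{1/|A|}$ is at most $1/4$ for small $\delta$, and Proposition 2 applies.

ii) Apply Proposition 4 to the indicators of the $N$ states, with $M=N$ and $L=1$. Each $\kappa_A$ has cost $C\|p-1\|_\infty N^{s^*}(\log N)^{d/2}$, and Proposition 2 applies again.

iii) Each connected $A$ has a node $r$ adjacent to all its other nodes. For each $A$ with $\kappa_A\neq0$, put fresh sources $Y_v\sim\mu$ on the edges $rv$, and define the signed measures

$$
h_{A,v}=\delta_{Y_v}-\mu\quad(v\ne r),\qquad h_{A,r}=\kappa_A(\cdot,Y_{A\setminus\{r\}})\,\mu\,/\,\|\kappa_A\|_\infty .
$$

They have mass zero and are bounded below by $-\mu$. Since $\kappa_A$ is centered, their expected product is zero over any proper nonempty subset of $A$, and equals $\kappa_A\,\mu^{\otimes A}/\|\kappa_A\|_\infty$ over $A$. Draw $X_v$ from $\mu+\sum_{A\ni v}\|\kappa_A\|_\infty^{1/|A|}h_{A,v}$, which is a probability measure for small $c$. The expansion in the proof of Proposition 2 gives (3). ∎

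Mechanisms can be composed with marginal quantile functions. The assumptions therefore bear only on the copula density, and continuity is kept whenever these quantile functions are continuous.

## 4 The limits of confounding

Throughout this section $s^*>0$, and $A$ is a connected set with $\tau(A)=2s^*$. We write $a=|A|$. Let $\mathcal C$ be the set of nonempty cliques of $\mathcal S[A]$, and $b=|\mathcal C|$. The $A$-marginal of a distribution in $\mathcal M^+(\mathcal S)$ lies in $\mathcal M^+(\mathcal S[A])$, by merging the sources read by the same nodes of $A$.

Counting parameters directly cannot succeed, because the model has full dimension in $\mathcal I$. We count them after an approximation whose error is of order $N^{-s^*}$, up to logarithms.

### 4.1 Sampling the sources

For $k\in\{0,1,\dots\}^{\mathcal C}$, write $|k|=\sum_ek_e$. Let $\mathcal Q_k$ be the set of densities on $[N]^A$ obtained when each source $e$ is uniform on $2^{k_e}$ values and each node applies a deterministic table to its sources. The next result uses the mixed differences of multi-index Monte Carlo [Haji-Ali et al., 2016].

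**Proposition 6. Approximating with small sources.** *For every integer $J\ge0$ there are integers $(z_k)_{|k|\le J}$ with the following property. For every density $p\in\mathcal M^+(\mathcal S[A])$ on $[N]^A$, there exist $Q_k\in\mathcal Q_k$ such that*

$$
\Big\|p-\sum_{|k|\le J}z_kQ_k\Big\|_2\le C(1+J)^b\,(N^a2^{-J})^{1/2}. \tag{8}
$$

*Proof.* Write $p=\int\phi(\lambda)\,d\lambda$, where $\phi(\lambda)$ is the density of the point mass at the output produced by the sources $\lambda$. Thus $\|\phi(\lambda)\|_2^2=N^a$.

For each $e$, independently, draw independent copies $\lambda_{e,1},\lambda_{e,2},\dots$ of the source. Let $\hat\mu_{e,j}$ be the empirical measure of the first $2^j$ copies, and $\hat\mu_{e,-1}=0$. Set

$$
Q_k=\int\phi\;d\bigotimes_e\hat\mu_{e,k_e}\in\mathcal Q_k,\qquad \Delta_k=\int\phi\;d\bigotimes_e(\hat\mu_{e,k_e}-\hat\mu_{e,k_e-1}).
$$

For $j\ge1$,

$$
\hat\mu_{e,j}-\hat\mu_{e,j-1}=2^{-j}\sum_{i\le2^{j-1}}\big(\delta_{\lambda_{e,i+2^{j-1}}}-\delta_{\lambda_{e,i}}\big).
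$$

Hence $2^{|k|}\Delta_k$ is a sum of at most $2^{|k|}$ terms of norm at most $2^bN^{a/2}$. They are indexed by one pair of copies for each $e$ with $k_e\ge1$. Two distinct terms use different pairs for some $e$. Swapping the members of one of these pairs preserves the joint law, negates one term and fixes the other. Their expected inner product is therefore zero, and

$$
\mathbb E\|\Delta_k\|_2^2\le4^bN^a2^{-|k|}.
$$

The series $\sum_k\Delta_k$ thus converges absolutely in mean. Its partial sum over $\{0,\dots,j\}^{\mathcal C}$ is $Q_{(j,\dots,j)}$. This has mean $p$ and variance at most $b2^{-j}N^a$, because grid points sharing no copy are independent. So the series sums to $p$.

The terms with $|k|>J$ have total expected norm bounded by the right-hand side of (8), and some draw achieves this bound. Expanding $\sum_{|k|\le J}\Delta_k$ gives coefficients $z_k$ that depend only on $\mathcal C$ and $J$. ∎

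### 4.2 Counting sign patterns

Let $n=\lfloor N/2\rfloor$. For signs $\theta:[n]^A\to\{\pm1\}$, define on $[N]^V$

$$
g_\theta(x)=\theta\big((\lceil x_v/2\rceil)_{v\in A}\big)\prod_{v\in A}(-1)^{x_v},
$$

with $g_\theta(x)=0$ if $x_v>2n$ for some $v\in A$.

For $0\le\varepsilon\le1$, the density $1+\varepsilon g_\theta$ lies in $\mathcal I(\mathcal S)$. Indeed, its marginal is uniform on every set that does not contain $A$. If $A\subseteq B\cup B'$ for disjoint sets joined by no edge, then $A$ lies within one of them, and the marginal factorizes.

We use the theorem of Warren [1968]: $m$ real polynomials of degree at most $a$ in $u\le m$ variables realize at most $(4eam/u)^u$ patterns of nonzero signs. We also use the standard bound on the rank of a tensor network by the size of a cut [Cui et al., 2016].

**Proposition 7. Most perturbations are not confounded.** *For $N$ large enough, there is $\varepsilon_N\in\big(0,N^{-s^*}(\log N)^C\big]$ such that, for all but a fraction $e^{-n^a/10}$ of the signs $\theta$,*

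$$
\|p-(1+\varepsilon_Ng_\theta)\|_2>c\,\varepsilon_N\qquad\text{for all densities }p\in\mathcal M^+(\mathcal S)\text{ on }[N]^V.
$$

*Proof.* Marginalization contracts the $L^2$ norm, so we work on $[N]^A$. Set

$$
R=(\log N)^{b+2},\qquad J=\big\lfloor\log_2\big(N^{a+\tau(A)}/R^a\big)\big\rfloor .
$$

Let $\delta$ be the right-hand side of (8), and $\varepsilon_N=4\cdot3^{a/2}\delta$. This has the announced size.

Call *approximant* any function $\tilde p=\sum_{|k|\le J}z_kQ_k$ with $Q_k\in\mathcal Q_k$. Its *pattern* assigns to $i\in[n]^A$ the sign $+1$ if $\tilde p(2i)\ge1$, and $-1$ otherwise. We show that approximants have only $e^{o(n^a)}$ patterns.

*Every node has a narrow cut.* Fix $k$ with $|k|\le J$ and a node $r\in A$. Let $B_j$ be the ball of radius $j$ around $r$ in $\mathcal S[A]$. Let $\mathcal C_0$ contain the cliques through $r$, and $m_0=a$. For each $j\ge1$ with $B_j\ne A$, let $\mathcal C_j$ contain the cliques meeting both $B_j$ and its complement, and $m_j=|A\setminus B_j|$.

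A clique in $\mathcal C_j$, $j\ge1$, has nodes at distances $j$ and $j+1$ from $r$, and at no other distance. These families are therefore disjoint, and there are at most $a$ of them. With $D_j=\prod_{e\in\mathcal C_j}2^{k_e}$, we have

$$
\prod_jD_j\le2^J\le\frac{N^{a+\tau(A)}}{R^a},\qquad \sum_jm_j=a+\sum_{v\ne r}\big(\mathrm{dist}_A(r,v)-1\big)\ge a+\tau(A).
$$

Consequently $D_j\le N^{m_j}/R$ for some $j$. Call the pair $(k,r)$ *small* if this holds for $j=0$, and *large* otherwise. There are at most $C(\log N)^b$ pairs in total.

*Small pairs have few tables.* For a small pair, the table of $r$ in $Q_k$ has $D_0\le N^a/R$ entries in $[N]$. The logarithm of the number of joint choices for all these tables is at most $C(\log N)^{b+1}N^a/R=o(n^a)$. Fix one such choice.

*Large pairs have low rank.* Write

$$
Q_k(x)=2^{-|k|}\sum_{\lambda}\prod_{v\in A}T_{k,v}\big(x_v,(\lambda_e)_{e\ni v}\big), \tag{9}
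$$

where $T_{k,v}$ is $N$ times the indicator that the table of $v$ outputs $x_v$. For every large pair, let the entries of $T_{k,r}$ be free complex variables. Then $\sum_kz_kQ_k$ becomes a polynomial map $\Psi$ of degree at most $a$.

For a large pair $(k,r)$, take its narrow cut $j\ge1$. Summing in (9) over the sources on either side of the cut expresses $Q_k$ as a sum of $D_j$ products $U(x_{B_j})\,U'(x_{A\setminus B_j})$. The factors $U'$ do not involve $T_{k,r}$. At every point, the derivatives of $\Psi$ in the entries of $T_{k,r}$ thus span a space of dimension at most $N^{|B_j|}D_j\le N^a/R$. Summing over pairs, the maximal rank $\nu$ of the Jacobian of $\Psi$ satisfies

$$
\nu\le CN^a/(\log N)^2 .
$$

The Zariski closure $Z$ of the image of $\Psi$ is irreducible of dimension $\nu$. Choose a complex affine subspace $\Gamma$ of dimension $\nu$ such that $\Psi|_\Gamma$ has Jacobian rank $\nu$ at some point. The Zariski closure of $\Psi(\Gamma)$ has dimension $\nu$, so it equals $Z$. Being constructible, $\Psi(\Gamma)$ is then dense in $Z$ for the Euclidean topology.

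For an approximant $\tilde p$ with the fixed small tables, and for $t>0$ small enough, the numbers $\tilde p(2i)-1+t$ are nonzero and their signs form its pattern. By density, the same signs are taken by $\operatorname{Re}\Psi(\zeta)(2i)-1+t$ for some $\zeta\in\Gamma$. These are $n^a$ real polynomials of degree at most $a$ in $2\nu+1$ real variables. Padding to $u=\lceil n^a/\log N\rceil$ variables, Warren's theorem allows at most $(4ea\log N)^u=e^{o(n^a)}$ patterns. Multiplying by the number of choices of small tables keeps the count at $e^{o(n^a)}$.

*Comparing with random signs.* Suppose that some $p\in\mathcal M^+$ is within $\delta$ of $1+\varepsilon_Ng_\theta$. By Proposition 6, some approximant is within $2\delta$. Its pattern differs from $\theta$ in at most $N^a(2\delta/\varepsilon_N)^2\le n^a/4$ places, since $N\le3n$. By Hoeffding's inequality, a given pattern is this close to a fraction at most $e^{-n^a/8}$ of the signs $\theta$. A union bound over patterns completes the proof. ∎

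### 4.3 Building smooth counterexamples

CGNNs are trained with the Maximum Mean Discrepancy (MMD) of a Gaussian kernel, or of a finite sum of such kernels. This distance metrizes weak convergence of probability measures on $\mathbb R^d$ [Simon-Gabriel et al., 2023].

**Proposition 8. Sharpness of the critical smoothness.** *Let $0<s<s^*(\mathcal S)$ and $\delta>0$. There is a positive $C^\infty$ density $p\in\mathcal I(\mathcal S)$ on $[0,1]^d$, with uniform marginals and $\|p-1\|_{C^s}\le\delta$, at positive MMD distance from the distributions of $\mathcal M^+(\mathcal S)$ on $\mathbb R^d$.*

*Proof.* Let $\chi$ be smooth and compactly supported in $(0,1)$, with average $-1$ on $[0,\frac12]$ and $+1$ on $[\frac12,1]$. For $N=2n$ large, take $\theta$ satisfying the conclusion of Proposition 7, and set

$$
p(x)=1+\varepsilon_N\sum_{i\in[n]^A}\theta(i)\prod_{v\in A}\chi(nx_v-i_v+1).
$$

The summands have disjoint supports, so $\|p-1\|_{C^s}\le C\varepsilon_NN^s$, which tends to zero. As $p-1$ is a centered function of $x_A$, the marginals are uniform and $p\in\mathcal I(\mathcal S)$ as in Section 4.2.

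Cut the real line into $N$ bins at the points $1/N,\dots,(N-1)/N$. Binning each coordinate preserves $\mathcal M^+$ and maps $p$ to $1+\varepsilon_Ng_\theta$. The bin boundaries are null under $p$. If a sequence in $\mathcal M^+$ converged weakly to $p$, its binned version would thus converge to $1+\varepsilon_Ng_\theta$, contradicting Proposition 7. ∎

## 5 Consequences for CGNNs

### 5.1 Dealing with directed edges

Consider (2) with any DAG $\mathcal G$ and any confounder graph $\mathcal S$, possibly without edges. A noise *reaches* $v$ if it is an input of $v$ or of an ancestor of $v$. Let $\mathcal T$ be the graph joining two nodes when some noise reaches both. We call $p$ *attainable* if the infimum of its MMD to the CGNNs on $(\mathcal G,\mathcal S)$, over all widths and weights, is zero.

Directed edges reduce to confounders by storing information in low-order digits, a device known from conditional independence testing [Shah and Peters, 2020; see also Boeken et al., 2026].

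**Proposition 9. The threshold of an architecture.** *If $s>s^*(\mathcal T)$, a density on $[0,1]^d$ with $\|p-1\|_{C^s}\le c$ is attainable if and only if it lies in $\mathcal I(\mathcal T)$. If $0<s<s^*(\mathcal T)$, every $C^s$ neighborhood of $1$ contains a density of $\mathcal I(\mathcal T)$ that is not attainable.*

*Proof.* The nodes reached by one noise form a clique of $\mathcal T$, so every CGNN generates a distribution in $\mathcal M^+(\mathcal T)$. The second claim follows from Proposition 8. Necessity in the first claim holds because $\mathcal I(\mathcal T)$ is weakly closed.

For sufficiency, Proposition 5 gives $p\in\mathcal M(\mathcal T)$. Assign each edge of $\mathcal T$ to a noise of (2) reaching both its ends, and split the noises accordingly. This gives $X\sim p$ with each $X_v$ a measurable function of the noises reaching $v$.

Let $Z_v\in[0,1)$ encode these noises through a Borel injection, and put $X_v^{(m)}=(\lfloor mX_v\rfloor+Z_v)/m$. Each node can decode all the noises reaching it from its own noise inputs and the values $X^{(m)}$ of its parents. Thus $X^{(m)}$ satisfies (2) with measurable mechanisms, and $X^{(m)}\to X$.

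Finally, replace the mechanisms by networks in reverse topological order. By Lusin's theorem and universal approximation [Leshno et al., 1993], each mechanism is a limit of ReLU networks in probability, under the law of its inputs. The later mechanisms are already continuous, so each replacement can be made to change the output arbitrarily little in probability. ∎

### 5.2 Comparing skeletons

**Table 1:** Critical smoothness of some skeletons.

| Skeleton | $s^*$ |
|---|---|
| Clique or star | $0$ |
| Complete bipartite $K_{m,n}$, $m\le n$ | $(m-1)/2$ |
| Path on $4,\,5,\,6,\,7$ nodes | $1/2,\ 1,\ 2,\ 3$ |
| Path or cycle on $d\ge4$ nodes | $\frac12\lfloor(d-2)^2/4\rfloor$ |

Table 1 follows from (1). On a path or a cycle, the distances from a best root sum to $\lfloor d^2/4\rfloor$. In $K_{m,n}$, a best root lies on the smaller side.

**Skeletons needing no smoothness.** We have $s^*=0$ exactly when every connected induced subgraph has a node adjacent to all its other nodes. Equivalently, $\mathcal S$ has no induced path or cycle on four nodes [Wolk, 1965]. On a clique, for instance, every density uniformly close enough to $1$ is generated by pairwise confounders. With unlimited width and data, an MMD score that penalizes directed edges then retains none, whatever process produced the density.

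**Short paths.** Hiding $X_1$ in the running example of Goudet et al. leaves a path on four nodes. This is the Bell scenario [Fritz, 2012]. Its exponent $1/2$ agrees with the classical bias $N^{-1/2}$ of random XOR games [Ambainis et al., 2012].

**Long paths.** The threshold grows quadratically with $d$, because each variable is charged for every intermediate node on its way to the root. Sums of distances to a median play a similar role in communication complexity on networks [Chattopadhyay et al., 2014].

## 6 Conclusion

We determined, for every skeleton, the order of smoothness above which edge confounders generate all weak dependences allowed by the marginal independences. In this regime they reproduce exactly any system of hidden causes acting on cliques, which supports the modeling choice of CGNNs. Below the threshold, arbitrarily weak dependences can exclude every purely confounded explanation on the skeleton.

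Open questions include i) the endpoint $s=s^*>0$, ii) the exact logarithmic factors on finite alphabets, and iii) the network width needed to approximate our representations, whose mechanisms are continuous but rough.

## References

- A. Ambainis et al. Quantum strategies are better than classical in almost any XOR game. *ICALP*, 2012.
- P. Boeken, E. Skapinakis, K. Genin, J. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
- J. L. Carter, M. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 1979.
- A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. *FOCS*, 2014.
- S. Cui, M. Freedman, O. Sattath, R. Stong, G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.*, 2016.
- M. Drton, T. Richardson. Binary models for marginal independence. *JRSS B*, 2008.
- R. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.
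- R. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 2012.
- O. Goudet, D. Kalainathan, P. Caillou, I. Guyon, D. Lopez-Paz, M. Sebag. Causal generative neural networks. arXiv:1711.08936, 2017.
- A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 2016.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- M. Navascués, E. Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference*, 2020.
- C. Palazuelos, T. Vidick. Survey on nonlocal games and operator space theory. *J. Math. Phys.*, 2016.
- D. Rosset, N. Gisin, E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.
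- R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
- C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *JMLR*, 2023.
- B. Steudel, N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 2015.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- E. S. Wolk. A note on "The comparability graph of a tree". *Proc. AMS*, 1965.
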